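# Exact Penalty Weights Are the Price of Byzantine Links in Accelerated Distributed Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed smoothing accelerated projection algorithm (DSAPA) enforces consensus by an edge penalty, whose weight also caps the force that a lying neighbor can exert. This article determines what such lies must cost. We consider convex, smoothable objectives with Lipschitz pairwise differences on a common compact convex set of diameter $D$, and we sum the error over the honest agents. For the 1-norm and a box constraint, the following holds on every connected graph: some protocol limits the asymptotic damage of every Byzantine set to $D$ times the weight of its boundary links if and only if the penalty with those weights is exact for this class of objectives. A smoothed accelerated algorithm attains this limit at rate $O(1/k)$, with no restriction on the number or placement of Byzantine agents. For other compact convex sets, and for the Euclidean norm, the upper bound grows by a factor of at most two. DSAPA itself, run with common parameters, has no such guarantee, because one link can drive all honest agents into resonance. Finally, on some bounded-degree graphs, an attack raises the rounds needed for constant accuracy from the inverse square root of the spectral gap to its inverse.**

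***Index Terms*—Byzantine agents, convergence rate, exact penalty, nonsmooth convex, smoothing approximation.**

## I. Introduction

Distributed optimization lets a network minimize a sum of private objectives by exchanging messages between neighbors. For nonsmooth convex objectives, projected subgradient methods [2] are simple but slow. With stronger local computation, the error decays as $1/k$ in the number of rounds, and this order is optimal for broad classes of methods [3], [4]. Zhao, Liao, and He [1] approach it with DSAPA. They replace consensus by the penalty $\Upsilon\sum_{\{i,j\}}\|x_i-x_j\|_1$, smooth it, and add Nesterov extrapolation.

In [1], the weight $\Upsilon$ only has to be large. However, a message enters DSAPA through a saturating function, so $\Upsilon$ is also the largest force that a false message can exert. Exactness requires a large weight, and robustness requires a small one. *Is this conflict a defect of penalty methods, or does it bind every protocol? And does the acceleration survive false messages?*

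The robustness of such penalties has been noticed before. Ben-Ameur et al. [5] characterized exactness through cuts for scalar problems and studied stubborn agents. Li et al. [6] used a norm penalty against Byzantine workers. The closest work is by Peng et al. [7]. For strongly convex objectives and a connected honest subgraph, their subgradient method reaches a neighborhood of the solution whose size grows with the weight and the dimension. Whether another protocol could do better was not settled.

Other methods filter or clip messages [8], [9], [10]. The sharpest spectral analysis known to us is by Gaucher et al. [10]. It requires the Byzantine weight at *each* honest agent to be at most a constant multiple of the honest algebraic connectivity, and it shows that this is necessary on a worst-case graph. On a bounded-degree network, a constant number of attackers can violate this condition. Almost-everywhere agreement [11], [12] avoids local conditions by giving up some honest agents, and Sybil defenses [13] measure an attack by its boundary links. We adopt both conventions.

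Two difficulties arise.

1) Byzantine agents inject force and also remove the links on which exactness relies. A sharp bound must charge both effects to the same links.
2) Momentum can accumulate small, well-timed forces.

The contributions are as follows (see Table I).

1) We give a robust smoothing accelerated projection algorithm (RSAPA) whose error is the weight of the attacking links, times a diameter, plus $O(1/k)$ (Theorem 1).
2) For the 1-norm and a box, exact penalty weights are precisely the link prices that any protocol can guarantee (Theorem 2 and Corollary 1). On $d$-regular nonbipartite Ramanujan graphs, the limiting bound for every Byzantine set is within a factor $1+O(d^{-1/2})$ of the best possible, even with a trusted server. The comparison is with protocols that are exact when nobody attacks.
3) With common parameters, DSAPA is defeated by one link, however small $\Upsilon$ is (Theorem 3).
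4) The square-root dependence on the spectral gap in [4] cannot be retained under attack (Theorem 4).

Several tools are borrowed. The iteration is the three-sequence scheme of [14], with decreasing smoothing as in [1], [15]. That bounded gradient errors need not accumulate on a compact set is due to d'Aspremont [16]; see [17] for error accumulation in fast methods. Theorem 2 uses a standard indistinguishability argument, as in [18].

**TABLE I. Guarantees under Byzantine attack**

| Method | Objectives | Restriction on attackers | Guarantee |
|---|---|---|---|
| DSAPA [1] | nonsmooth convex | none considered | fails with one link (Theorem 3) |
| Penalty subgradient [7] | strongly convex | honest subgraph connected | neighborhood of the solution |
| Clipped gossip [9], [10] | smooth | bounded weight at every honest agent | neighborhood, under a spectral condition |
| RSAPA | nonsmooth convex, common compact set | none | boundary weight $\times$ diameter $+\,O(1/k)$ |

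The works [7], [9], [10] also treat stochastic gradients, which we do not.

Section II collects preliminaries, and Section III states the problem. Section IV contains the main results, Section V gives examples, and Section VI concludes.

*Notations:* $\|\cdot\|$ is either the 1-norm or the Euclidean norm $\|\cdot\|_2$ on $R^n$, and $\|\cdot\|_*$ is its dual. Put $\nu=n$ in the first case and $\nu=1$ in the second. Sums over $\{i,j\}$ run over unordered pairs.

## II. Preliminary Results

### A. Projection Operator

Let $\Omega\subset R^n$ be compact and convex, with diameter $D>0$ in $\|\cdot\|$ and $D_2$ in $\|\cdot\|_2$. If $z^+=P_\Omega(z-\eta g)$ is the Euclidean projection and $u\in\Omega$, then

$$2\eta\langle g,z^+-u\rangle+\|z^+-z\|_2^2\le\|z-u\|_2^2-\|z^+-u\|_2^2. \tag{1}$$

Define

$$D_\star=\sup_{u\in\Omega}\ \min_{v\in R^n}\ \max_{z\in\Omega}\big(\|z-u\|+\|z-v\|\big).$$

*Lemma 1:* $D\le D_\star\le2D$. For a box with the 1-norm, $D_\star=D$. For a Euclidean ball with the Euclidean norm, $D_\star\le\sqrt2D$.

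*Proof:* For the lower bound, let $u,z$ realize the diameter. For the upper bound, take $v=u$. In the two special cases, center $\Omega$ at zero and take $v=-u$. For the box, use $|a-b|+|a+b|=2\max\{|a|,|b|\}$ in each coordinate. For the ball, use the parallelogram identity. ■

### B. Smoothing Approximation

*Definition 1 (cf. [1]):* A smoothing of $f$ with constants $(\kappa,\mathfrak l)$ is a family $\hat f(\cdot,\mu)$, $0\le\mu\le\mu_0$, with $\hat f(\cdot,0)=f$ and the following properties on $\Omega$.

i) For $\mu>0$, $\hat f(\cdot,\mu)$ is convex, and its gradient is $\mathfrak l/\mu$-Lipschitz in $\|\cdot\|_2$.

ii) $|\hat f(x,\mu)-\hat f(x,\mu')|\le\kappa|\mu-\mu'|$.

The Moreau envelope is a smoothing of any Lipschitz convex function. An affine function is its own smoothing, with $\kappa=\mathfrak l=0$. Following [19], the norm is smoothed by

$$\hat h(s,\mu)=\max_{\|p\|_*\le1}\Big\{\langle p,s\rangle-\frac\mu2\|p\|_2^2\Big\}.$$

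Its constants are $(\nu/2,1)$. Its gradient is the projection of $s/\mu$ onto the dual unit ball, so

$$\|\nabla\hat h(s,\mu)\|_*\le1. \tag{2}$$

For the 1-norm, this is the coordinatewise saturation used in [1].

### C. Graph Theory

Let $\mathcal G=(\mathcal V,\mathcal E)$ be connected and undirected, with $m\ge2$ agents and neighbor sets $\mathcal N_i$. Let $\lambda_2$ and $\lambda_m$ be its smallest positive and largest Laplacian eigenvalues. For $S\subseteq\mathcal V$, let $\partial S$ be the set of edges leaving $S$. The Rayleigh quotient of the indicator of $S$ gives

$$\lambda_2\frac{|S|(m-|S|)}m\le|\partial S|\le\lambda_m\frac{|S|(m-|S|)}m. \tag{3}$$

Let $\phi\ge\lambda_2$ be the largest constant that can replace $\lambda_2$ in the left inequality for all $S$.

Each edge has a weight $\Upsilon_{ij}>0$. Write $\Upsilon_i=\sum_{j\in\mathcal N_i}\Upsilon_{ij}$, and let $\Upsilon(\partial S)$ be the total weight of $\partial S$. The weights satisfy the *cut condition* with constant $\zeta>0$ if

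$$\Upsilon(\partial S)\ge\zeta\,\frac{|S|(m-|S|)}m\qquad\text{for all }S\subseteq\mathcal V. \tag{4}$$

The next fact is standard [20].

*Lemma 2:* Under (4), all $x_1,\dots,x_m\in R^n$ satisfy

$$\frac\zeta m\sum_{\{i,j\}\subseteq\mathcal V}\|x_i-x_j\|\le\sum_{\{i,j\}\in\mathcal E}\Upsilon_{ij}\|x_i-x_j\|.$$

*Proof:* For scalars, apply (4) to $S=\{i:x_i>s\}$ and integrate over $s$. For the 1-norm, sum over coordinates. For the Euclidean norm, apply the scalar case to $\langle g,x_i\rangle$ and average over a standard Gaussian vector $g$. ■

## III. Nonsmooth Convex Optimization Under Attack and Its Reformulation

### A. Problem Formulation

An unknown set $B\subsetneq\mathcal V$ is Byzantine. Its members know everything and may send different arbitrary messages to different neighbors. The honest agents $H=\mathcal V\setminus B$ wish to solve

$$\min_{x\in\Omega}F_H(x),\qquad F_H=\frac1{|H|}\sum_{i\in H}f_i.$$

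If agent $i$ holds $x_i^k\in\Omega$ after $k$ synchronous rounds, the error is

$$\mathrm{Err}_k=\sum_{i\in H}\Big(F_H(x_i^k)-\min_\Omega F_H\Big).$$

We sum over agents because one that is surrounded by attackers can have no individual guarantee.

*Assumption 1:* Each honest $f_i$ is convex and has a smoothing with constants $(\kappa_i,\mathfrak l_i)$.

*Assumption 2:* For $i,j\in H$, the function $f_i-f_j$ is $\zeta$-Lipschitz on $\Omega$ in $\|\cdot\|$.

If all $f_i$ are $l$-Lipschitz in the Euclidean norm, then $\zeta=2l$ works for both norms. Unlike [1], we use one constraint set. With different sets, exactness also depends on how they intersect [21].

In Theorem 1, the adversary may additionally alter messages between honest agents, choosing new links in each round. Let $b_t$ be the sum of $\Upsilon_{ij}$ over these altered messages in round $t$. Elsewhere, $b_t=0$.

### B. Reformulation

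Let $\mathcal E_H$ be the set of edges inside $H$. For $x\in\Omega^H$, put

$$\Gamma_H(x)=\sum_{i\in H}f_i(x_i)+\sum_{\{i,j\}\in\mathcal E_H}\Upsilon_{ij}\|x_i-x_j\|.$$

The honest subgraph may be disconnected, so this penalty need not be exact. The next lemma charges the defect to $\partial B$. In sums over $\{i,j\}\in\partial B$, the index $i$ denotes the honest endpoint.

*Lemma 3:* Under Assumption 2 and (4), every $x\in\Omega^H$ and $v\in R^n$ satisfy

$$\sum_{i\in H}F_H(x_i)\le\Gamma_H(x)+\sum_{\{i,j\}\in\partial B}\Upsilon_{ij}\|x_i-v\|.$$

*Proof:* Put $P=\sum_{\{i,j\}\subseteq H}\|x_i-x_j\|$. By Assumption 2,

$$\sum_{i\in H}(F_H-f_i)(x_i)=\frac1{|H|}\sum_{\{i,j\}\subseteq H}\big[(f_j-f_i)(x_i)-(f_j-f_i)(x_j)\big]\le\frac{\zeta P}{|H|}. \tag{5}$$

Assign the value $v$ to every Byzantine agent and apply Lemma 2. The triangle inequality gives $\sum_{i\in H}\|x_i-v\|\ge P/|H|$. Hence the left side of Lemma 2 is

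$$\frac\zeta m\Big(P+|B|\sum_{i\in H}\|x_i-v\|\Big)\ge\frac{\zeta P}m\Big(1+\frac{|B|}{|H|}\Big)=\frac{\zeta P}{|H|}.$$

Its right side is the penalty in $\Gamma_H$ plus the stated boundary sum. ■

## IV. Main Results

### A. Robust Smoothing Accelerated Projection Algorithm (RSAPA)

Fix a common $\mu_0>0$. Put $\tau_t=2/(t+2)$, $\mu_t=\mu_0\tau_t$, and $L_i=\mathfrak l_i+2\Upsilon_i$. Each honest agent starts from $x_i^0=z_i^0\in\Omega$ and, for $t=0,1,\dots$, computes

$$\begin{cases}y_i^t=(1-\tau_t)x_i^t+\tau_tz_i^t\\ g_i^t=\nabla\hat f_i(y_i^t,\mu_t)+\sum_{j\in\mathcal N_i}\Upsilon_{ij}\nabla\hat h(y_i^t-\tilde y_{ji}^t,\mu_t)\\ z_i^{t+1}=P_\Omega\big(z_i^t-\frac{\mu_0}{L_i}g_i^t\big)\\ x_i^{t+1}=(1-\tau_t)x_i^t+\tau_tz_i^{t+1}.\end{cases} \tag{6}$$

Agent $i$ sends $y_i^t$ to its neighbors, and $\tilde y_{ji}^t$ is what it receives from $j$. A missing message is replaced by any vector. As in DSAPA, a round uses one gradient, one projection, and one transmitted vector. Here the projection acts on the sequence that carries the momentum. The algorithm needs no knowledge of $B$.

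Let $\hat\Gamma_t$ be $\Gamma_H$ with every term smoothed at level $\mu_t$, and let $e_i^t=g_i^t-\nabla_i\hat\Gamma_t(y^t)$. For $k\ge1$, put

$$w_t=\frac{2(t+1)}{k(k+1)}\quad(0\le t<k),\qquad C=\sum_{i\in H}\Big[(8\kappa_i+2\nu\Upsilon_i)\mu_0+\frac{L_iD_2^2}{\mu_0}\Big].$$

*Proposition 1:* Under Assumption 1, $x^k=\sum_{t<k}w_tz^{t+1}$, and every $u\in\Omega$ satisfies

$$\Gamma_H(x^k)\le\sum_{i\in H}f_i(u)+\sum_{t<k}w_t\sum_{i\in H}\langle e_i^t,u-z_i^{t+1}\rangle+\frac C{k+1}.$$

*Proof:* See Appendix A. ■

*Theorem 1:* Under Assumptions 1 and 2 and the cut condition (4), for every $B\subsetneq\mathcal V$, every attack, and every $k\ge1$, RSAPA satisfies

$$\mathrm{Err}_k\le D_\star\Upsilon(\partial B)+2D\sum_{t<k}w_tb_t+\frac C{k+1}. \tag{7}$$

*Proof:* Let $u$ minimize $F_H$ on $\Omega$. Choose $v$ with $\|z-u\|+\|z-v\|\le D_\star$ for all $z\in\Omega$.

By (2), a Byzantine link contributes to $e_i^t$ a vector of dual norm at most $\Upsilon_{ij}$. An altered honest message contributes one of dual norm at most $2\Upsilon_{ij}$. All other messages contribute zero. Therefore

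$$\sum_{i\in H}\langle e_i^t,u-z_i^{t+1}\rangle\le\sum_{\{i,j\}\in\partial B}\Upsilon_{ij}\|z_i^{t+1}-u\|+2Db_t.$$

Convexity of the norm gives $\|x_i^k-v\|\le\sum_tw_t\|z_i^{t+1}-v\|$. Lemma 3 and Proposition 1 now yield

$$\mathrm{Err}_k\le\sum_{\{i,j\}\in\partial B}\Upsilon_{ij}\sum_{t<k}w_t\big(\|z_i^{t+1}-u\|+\|z_i^{t+1}-v\|\big)+2D\sum_{t<k}w_tb_t+\frac C{k+1}.$$

Each bracket is at most $D_\star$, and the $w_t$ sum to one. ■

The last step explains the sharp constant for boxes. Injected force costs $\|z-u\|$, and lost connectivity costs $\|z-v\|$. When $v$ is the reflection of $u$, the two together never exceed one diameter.

### B. The Price Paid by Every Protocol

A *protocol* may be randomized, know $\mathcal G$, send arbitrarily long messages, and perform unlimited computation. Its outputs lie in $\Omega$. Let $E_k(B)$ be the supremum of its expected $\mathrm{Err}_k$ over attacks by $B$ and over *affine* objectives satisfying Assumption 2.

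Choose $x^-,x^+\in\Omega$ at distance $D$, and choose $\ell$ with $\|\ell\|_*=1$ and $\langle\ell,x^+-x^-\rangle=D$. The function $\xi(x)=\langle\ell,x-x^-\rangle$ is 1-Lipschitz and maps $\Omega$ onto $[0,D]$.

*Theorem 2:* For every protocol, every $k$, and every $B\subsetneq\mathcal V$,

$$\sqrt{E_k(\emptyset)}+\sqrt{E_k(B)}\ge\sqrt{\zeta D\,|B||H|/m}. \tag{8}$$

This remains true if the agents can also use a trusted server.

*Proof:* Assume $B\ne\emptyset$. Put $\rho=\zeta|B|/m$ and fix $s\in(0,\rho)$. Give every agent in $H$ the objective $-s\xi$, and consider two executions.

In the first, the members of $B$ are honest and hold $(\zeta-s)\xi$. The average objective is then $(\rho-s)\xi$. In the second, they are Byzantine but act exactly as in the first. The honest objective is then $-s\xi$.

The quantity $T=\mathbb E\sum_{i\in H}\xi(x_i^k)$ is the same in both executions. Thus $E_k(\emptyset)\ge(\rho-s)T$ and $E_k(B)\ge s(|H|D-T)$, so

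$$\frac{E_k(\emptyset)}{\rho-s}+\frac{E_k(B)}s\ge|H|D.$$

The infimum of the left side over $s$ is $\big(\sqrt{E_k(\emptyset)}+\sqrt{E_k(B)}\big)^2/\rho$. ■

*Corollary 1:* Suppose $D_\star=D$, as for a box with the 1-norm. For any positive weights on any connected graph, the following are equivalent.

(a) The cut condition (4) holds.

(b) The penalty is exact in value: $\min\Gamma_{\mathcal V}=\min_\Omega\sum_if_i$ for all objectives satisfying Assumptions 1 and 2.

(c) Some protocol has $\limsup_kE_k(B)\le D\Upsilon(\partial B)$ for every $B\subsetneq\mathcal V$.

(d) RSAPA satisfies (7) for all such objectives, all $B$, and all attacks.

In particular, the least uniform price per Byzantine link is exactly $\zeta D/\phi$.

*Proof:* Lemma 3 with $B=\emptyset$ gives (a)⇒(b).

Conversely, suppose $S$ violates (4). Put $f_i=\zeta(1-|S|/m)\xi$ on $S$ and $f_i=-\zeta(|S|/m)\xi$ elsewhere, so that $\sum_if_i=0$. Placing $S$ at $x^-$ and the other agents at $x^+$ gives

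$$\Gamma_{\mathcal V}=D\big[\Upsilon(\partial S)-\zeta|S|(m-|S|)/m\big]<0.$$

Hence (b)⇒(a).

Theorem 1 gives (a)⇒(d). For affine objectives, $C$ does not depend on the objectives, so (d)⇒(c). Finally, (c) with $B=\emptyset$ gives $E_k(\emptyset)\to0$. Then (8) gives $D\Upsilon(\partial B)\ge\zeta D|B||H|/m$ for all $B$, which is (a). ■

The implication (c)⇒(a) does not use $D_\star=D$. In general, therefore, RSAPA matches every achievable system of link prices within the factor $D_\star/D\le2$.

*Corollary 2:* Under Assumptions 1 and 2, with uniform weights $\zeta/\lambda_2$, RSAPA satisfies, for every $B\subsetneq\mathcal V$,

$$\frac{\mathrm{Err}_k}{|H|}\le\frac{\lambda_m}{\lambda_2}\,\zeta D_\star\frac{|B|}m+\frac C{|H|(k+1)}.$$

Every protocol with $E_k(\emptyset)\to0$ has $\liminf_kE_k(B)/|H|\ge\zeta D|B|/m$.

*Proof:* Combine (3) with Theorems 1 and 2. ■

*Remark 1:* Mean-square heterogeneity can also be handled. In place of Assumption 2, suppose $f_i-F_H$ is $l_i$-Lipschitz with $\sum_{i\in H}l_i^2\le|H|\sigma^2$. Since $\sum_{i\in H}(F_H-f_i)=0$, the left side of (5) is at most $\sum_{i\in H}l_i\|x_i-x_j\|$ for each $j\in H$. Use $l_i\le\zeta/2+l_i^2/(2\zeta)$ and average over $j$. Then (5), and hence (7), holds for any $\zeta>0$ with the extra term $D|H|\sigma^2/(2\zeta)$. If $|B|\le\epsilon m$, the choice $\zeta=\sigma/\sqrt\epsilon$ in Corollary 2 gives a limiting error of $O((\lambda_m/\lambda_2)\sigma D\sqrt\epsilon)$ per honest agent.

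### C. Two Limits on Acceleration

With common parameters, DSAPA reads

$$x_i^{t+1}=P_\Omega(y_i^t-\eta_tg_i^t),\qquad y_i^t=x_i^t+\alpha_t(x_i^t-x_i^{t-1}). \tag{9}$$

Here $g_i^t$ is as in (6), with a uniform weight $\Upsilon$. The parameters are now $\mu_t=\mu_0(t+1)^{-\theta}$ with $\theta\in(0,1]$, and $\eta_t=\mu_t/L$. We take $L\ge\Upsilon\lambda_m$, as smoothness of the penalty requires.

The momentum analyzed in [1, Appendix A] is $\alpha_{t+1}=(s_t-1)/s_{t+1}$, where $s_{t+1}=a/2+s_t\sqrt{\mu_t/\mu_{t+1}}$, $s_0=1$, and $a\in(0,1]$. Since $s_t\ge at/2$, it satisfies $\alpha_t=1-O(1/t)$. We use only this property.

*Proposition 2:* Let $W$ be a symmetric $|H|\times|H|$ matrix with $W\mathbf1=\mathbf1$ and all other eigenvalues in $[0,1)$. Fix $r\in(0,1)$ and $\delta>0$. For every sufficiently large $k$, there are scalar inputs $|p_t|\le\delta$, nonzero only in the last $O(k^{\theta/2})$ rounds before $k$, with the following property. Starting from zero, the solution of

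$$x^{t+1}=(W-\eta_tI)y^t+\eta_tp_t\mathbf e_1,\qquad y^t=x^t+\alpha_t(x^t-x^{t-1}) \tag{10}$$

satisfies $\|x^t\|_\infty<1$ and $|y_i^t-y_j^t|\le\delta\eta_t$ for all $t\le k$, and $\min_ix_i^k\ge r$. Here $\mathbf e_1$ is the first coordinate vector.

*Proof:* See Appendix B. ■

*Theorem 3:* Let $B$ be one agent whose removal leaves $\mathcal G$ connected. Let $\Omega=[-1,1]$ and $f_i=\hat f_i=x^2/2$, and start (9) at the optimum $0$. For every $\Upsilon>0$, every $r\in(0,1)$, and every sufficiently large $k$, there is an attack with $x_i^k\ge r$ for all honest $i$. It exerts force on one link only, during $O(k^{\theta/2})$ rounds.

*Proof:* Let $\mathcal L_H$ be the honest Laplacian. Apply Proposition 2 with $W=I-(\Upsilon/L)\mathcal L_H$ and $\delta=\min\{\Upsilon,L\}$, labeling one neighbor of the attacker as agent 1.

The attacker sends $y_1^t+\mu_tp_t/\Upsilon$ to agent 1 and sends $y_i^t$ to each other neighbor $i$. Along (10), honest differences are at most $L\eta_t=\mu_t$, so no edge saturates. No projection is active either. By induction, (9) coincides with (10). ■

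Thus DSAPA suffers $\mathrm{Err}_k\ge r^2|H|/2$, almost the largest possible value. On the same instance, RSAPA has error at most $2\Upsilon|\partial B|+O(1/k)$, since identical objectives satisfy Assumption 2 with any $\zeta$.

We next consider the dependence on the network. Take the Euclidean norm, affine objectives, degrees at most six, weights $\zeta/\phi$, and $\mu_0=D$. Then $C/|H|\le24\zeta D/\phi\le24\zeta D/\lambda_2$. Without attack, $O(\lambda_2^{-1/2})$ rounds suffice for constant relative accuracy on $\zeta$-Lipschitz objectives [4]. No protocol retains this speed under attack.

*Proposition 3:* There is an absolute constant $c>0$ with the following property. For each $\epsilon\in(0,1)$, there are graphs with degrees at most six and arbitrarily small $\lambda_2$, together with sets $B$, such that $|\partial B|/\phi\le\epsilon|H|$. Moreover, two subsets of $H$, each of size $|H|/3$, are at distance greater than $c\epsilon/\lambda_2$ in the honest subgraph.

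*Proof:* See Appendix C. ■

*Theorem 4:* On these graphs, RSAPA with weights $\zeta/\phi$ has $\limsup_kE_k(B)\le\epsilon\zeta D_\star|H|$. Yet every protocol that communicates only along edges has

$$E_k(B)\ge\zeta D|H|/18\qquad\text{whenever }k\le c\epsilon/\lambda_2.$$

*Proof:* The first claim follows from Theorem 1. For the second, let $B$ send fixed messages. Give all agents in one of the two subsets the objective $\zeta\xi$, or give all of them $-\zeta\xi$. Give the other honest agents zero, so that $F_H=\pm\zeta\xi/3$.

After $k$ rounds, the output law of an agent in the other subset does not depend on the sign. Its expected errors in the two cases therefore sum to $\zeta D/3$. Summing over these $|H|/3$ agents and averaging over the sign proves the claim. ■

## V. Examples

The following examples are exact calculations. No simulations are reported. Each uses the 1-norm and a box.

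*Example 1:* On the complete graph, $\lambda_2=\lambda_m=m$, so the bounds in Corollary 2 coincide for every $B$. The optimal worst-case limiting error per honest agent, among protocols that are exact without attack, is $\zeta D|B|/m$. This holds even for a Byzantine majority. Sending inconsistent messages then gains no more than lying about one's objective.

*Example 2:* On a nonbipartite $d$-regular Ramanujan graph [22],

$$\frac{\lambda_m}{\lambda_2}\le\frac{d+2\sqrt{d-1}}{d-2\sqrt{d-1}}.$$

For $d=102$, this ratio is below $1.5$, and such graphs exist with arbitrarily many agents. Also, $\Upsilon_i=\zeta d/\lambda_2$ is bounded, so the transient per honest agent does not grow with $m$. A set of 102 attackers can surround an honest agent and violate the local conditions of [9], [10]. RSAPA still has a limiting average error of at most $153\,\zeta D/m$.

*Example 3:* Take the 19 objectives $f_i(x)=|x-i|$ of [1, Example 1] on a ring in index order, with the common set $[1,19]$. Here $\zeta=2$ and $\phi=19/45$, so the least uniform weight satisfying (4) is $90/19\approx4.74$.

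The weight $\sqrt{19}\approx4.36$ proposed in [1, Lemma 3] is not exact on this instance. Starting from consensus at $10$, moving agents $1,\dots,9$ to $9$ saves $9$ and costs only $2\sqrt{19}<9$. That lemma is not used in this article.

## VI. Conclusion

For the 1-norm and a box, the edge weights that make the consensus penalty exact are precisely the link prices that a protocol can guarantee against Byzantine agents. RSAPA attains these prices at rate $O(1/k)$, whereas DSAPA can be driven into resonance. The square-root speedup in the spectral gap is lost on some graphs, for every protocol.

The results require a common compact set, and choosing the weights requires bounds on $\zeta$ and the connectivity. Optimality concerns guarantees that are additive over links. For a particular $B$ whose cut is not tight in (4), another protocol may do better. The exact constant when $D_\star>D$, and the case of different private constraint sets, remain open.

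## Appendix A: Proof of Proposition 1

*Proof:* The formula for $x^k$ follows by induction from (6). All iterates lie in $\Omega$. Put $K=\sum_{i\in H}(\kappa_i+\nu\Upsilon_i/4)$. By Definition 1, on $\Omega^H$,

$$|\hat\Gamma_t-\Gamma_H|\le K\mu_t,\qquad\hat\Gamma_t+K\mu_t\le\hat\Gamma_{t-1}+K\mu_{t-1}. \tag{11}$$

Let $G=\nabla\hat\Gamma_t(y^t)$. Smoothness and $\|d_i-d_j\|_2^2\le2\|d_i\|_2^2+2\|d_j\|_2^2$ give

$$\hat\Gamma_t(x^{t+1})\le\hat\Gamma_t(y^t)+\langle G,x^{t+1}-y^t\rangle+\sum_{i\in H}\frac{L_i}{2\mu_t}\|x_i^{t+1}-y_i^t\|_2^2.$$

Let $\mathbf u=(u,\dots,u)$. Note that $x^{t+1}-y^t=\tau_t(z^{t+1}-z^t)$ and $\mu_t=\mu_0\tau_t$. Applying convexity at $x^t$ and at $\mathbf u$ yields

$$\hat\Gamma_t(x^{t+1})\le(1-\tau_t)\hat\Gamma_t(x^t)+\tau_t\Big[\hat\Gamma_t(\mathbf u)+\langle G,z^{t+1}-\mathbf u\rangle+\sum_{i\in H}\frac{L_i}{2\mu_0}\|z_i^{t+1}-z_i^t\|_2^2\Big].$$

Put

$$\Phi_t=\sum_{i\in H}\frac{L_i}{2\mu_0}\|z_i^t-u\|_2^2,\qquad R_t=\sum_{i\in H}\langle e_i^t,u-z_i^{t+1}\rangle.$$

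Since $G=g^t-e^t$, inequality (1) bounds the last two terms in the bracket by $\Phi_t-\Phi_{t+1}+R_t$.

Define $\Delta_{t+1}=\hat\Gamma_t(x^{t+1})+K\mu_t-\Gamma_H(\mathbf u)$. By (11),

$$\Delta_{t+1}\le(1-\tau_t)\Delta_t+\tau_t\big(2K\mu_t+\Phi_t-\Phi_{t+1}+R_t\big),$$

where the first term is absent for $t=0$. Multiply by $(t+1)(t+2)/2$ and sum over $t<k$. We have $(t+1)\mu_t\le2\mu_0$ and

$$\sum_{t<k}(t+1)(\Phi_t-\Phi_{t+1})\le\sum_{t<k}\Phi_t\le k\sum_{i\in H}\frac{L_iD_2^2}{2\mu_0}.$$

Hence $\Delta_k\le C/(k+1)+\sum_{t<k}w_tR_t$. Finally, (11) gives $\Gamma_H(x^k)-\sum_{i\in H}f_i(u)\le\Delta_k$. ■

## Appendix B: Proof of Proposition 2

*Proof:* Fix $r'\in(r,1)$. Let $S=\pi/2+2\pi M$, with the integer $M$ chosen below. Put

$$\varepsilon=2|H|r'/S,\qquad h=\sqrt{\eta_k},\qquad J=\lfloor S/h\rfloor,\qquad k_0=k-J.$$

Set $p_{k_0+j}=\varepsilon\cos(jh)$ for $0\le j<J$, and set all earlier inputs to zero. Then $J=O(k^{\theta/2})$. Uniformly for $k_0\le t\le k$, as $k\to\infty$,

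$$\eta_t/h^2\to1,\qquad1-\alpha_t(1-\eta_t)=O(1/k+h^2)=o(h).$$

*Step 1: Disagreement.* Consider an eigenvalue $\omega\in[0,1)$ of $W$. The corresponding component of (10) is a two-step recursion whose companion matrix tends to

$$\begin{pmatrix}2\omega&-\omega\\1&0\end{pmatrix}.$$

This matrix has spectral radius $\sqrt\omega<1$. In a suitable norm, the companion matrices in the window are therefore uniform contractions for large $k$.

The forcing is at most $2\varepsilon h^2$. Thus, for all $t\le k$, the differences $|x_i^t-x_j^t|$ and $|y_i^t-y_j^t|$ are at most $C_1\varepsilon h^2\le C_1\varepsilon\eta_t$, where $C_1$ depends only on $W$. Choose $M$ so that $\varepsilon\max\{1,C_1\}\le\delta$.

*Step 2: The mean.* Let $\chi_j$ be the mean of $x^{k_0+j}$, and let $v_j=(\chi_j-\chi_{j-1})/h$. Averaging (10), with $t=k_0+j$, gives

$$v_{j+1}=\alpha_t(1-\eta_t)v_j+\frac{\eta_t}h\Big(\frac{\varepsilon\cos(jh)}{|H|}-\chi_j\Big),\qquad\chi_{j+1}=\chi_j+hv_{j+1},$$

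with $\chi_0=v_0=0$. Up to an error $o(h)(1+|\chi_j|+|v_j|)$ per step, this is Euler's method for

$$\chi''+\chi=\frac{\varepsilon}{|H|}\cos s,\qquad\chi(0)=\chi'(0)=0.$$

The solution is $\chi(s)=(r'/S)\,s\sin s$. By the discrete Gronwall inequality, $\max_{j\le J}|\chi_j-\chi(jh)|\to0$.

Now $|\chi|\le r'$ on $[0,S]$ and $\chi(S)=r'$. Together with Step 1, this proves the remaining claims for large $k$. ■

## Appendix C: Proof of Proposition 3

*Proof:* There is $c_0>0$ such that, for every even order at least four, some 3-regular graph of that order has algebraic connectivity at least $c_0$ [23]. Let $N$ be a large multiple of six, and let $q\ge4$ be even.

Form $H$ from $N$ copies of such a graph on $q$ vertices, called layers. Join corresponding vertices of consecutive layers. Let $B$ be such a graph on $N$ vertices, and attach its $a$th vertex to one vertex of layer $a$. All degrees are at most six, $|H|=qN$, and $|\partial B|=N$.

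For $x\in R^{\mathcal V}$, let $\bar x_a$ be the mean on layer $a$, and let $\beta$ be the mean on $B$. Put

$$Q=\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)^2,\qquad T=\sum_{\{i,j\}\in\mathcal E}|x_i-x_j|.$$

*Step 1: The spectral gap.* The squared deviations from the means, within the layers and within $B$, sum to at most $Q/c_0$. If $\{i,j\}$ is the attaching edge of layer $a$, then

$$(\bar x_a-\beta)^2\le3\big[(\bar x_a-x_i)^2+(x_i-x_j)^2+(x_j-\beta)^2\big].$$

Hence $\sum_a(\bar x_a-\beta)^2=O(Q)$, and so $\sum_{i\in\mathcal V}(x_i-\beta)^2=O(qQ)$. This gives $1/\lambda_2\le C_2q$ for an absolute constant $C_2$.

*Step 2: The cuts.* By (3) and Lemma 2, applied in each layer, the absolute deviations from the layer means sum to at most $2T/c_0$. The edges between layers give $q|\bar x_a-\bar x_1|\le T$ for each $a$. Each Byzantine vertex is adjacent to a distinct honest vertex. Consequently,

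$$\sum_{i\in\mathcal V}|x_i-\bar x_1|\le C_3NT$$

for an absolute constant $C_3\ge1$. For the indicator of a set $S$, the left side is at least $\min\{|S|,m-|S|\}$. Thus $\phi\ge1/(C_3N)$.

*Step 3: The parameters.* Let $q$ be the least even integer with $q\ge C_3N/\epsilon$. Then

$$|\partial B|/\phi\le C_3N^2\le\epsilon|H|,\qquad1/\lambda_2=O(N/\epsilon).$$

The first and last thirds of the layers are at honest distance $N/3+1$. This exceeds $c\epsilon/\lambda_2$ for a small absolute constant $c$. Finally, applying (3) to the first $N/2$ layers gives $\lambda_2\le4/N+2/q$, which tends to zero as $N\to\infty$. ■
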